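# Exact Optimality of the Whittle Index Policy in Collapsing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Collapsing Bandit, acting on an arm both reveals its hidden binary state and changes how that state evolves. The model describes health workers who monitor and treat a patient cohort, and it is usually solved with the Whittle index heuristic. We ask when this heuristic solves the original, budget-constrained problem. (i) For identical arms on which an intervention helps at least as much in the bad state as in the good state, we prove that the Whittle index policy is *exactly* optimal, for every cohort size, budget, horizon, discount factor and initial belief. This extends the classical theorem on myopic channel sensing from arms that are only observed to arms that are also controlled. (ii) For identical arms started at stationarity, we prove that the policy maximizes the expected number of good arms *on every day simultaneously*, provided that beliefs are non-increasing or the budget is one. (iii) We show that the hypotheses cannot simply be dropped. In particular, with two types of indexable arms, the policy can earn an arbitrarily small fraction of the optimal intervention benefit, however large the cohort.

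## 1 Introduction

**Motivation.** A health worker is responsible for $N$ patients and can call $k$ of them each day. A call reveals whether the patient is taking their medication, and makes adherence more likely the next day. Nothing is learned about the patients who are not called. Mate et al. [10] introduced *Collapsing Bandits* to model this task. They gave conditions for indexability and a fast algorithm for the Whittle index, and found that the resulting policy performs well on tuberculosis adherence data.

A program that adopts this policy needs to know whether another schedule could keep more patients adherent. Indexability does not answer that question, because it concerns one arm at a fixed subsidy. The standard guarantee for the whole cohort is asymptotic in $N$ and requires an additional global attractor condition [15].

The question is hard even for statistically identical patients. A call to a patient whose state is uncertain buys information, while a call to a patient who has almost surely lapsed buys treatment. The proofs of exact optimality for related models avoid much of this conflict, because an observed arm always moves to the top or bottom of the priority list. In a Collapsing Bandit, a lapsed patient who has just been treated can re-enter anywhere in the list.

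We resolve the conflict by showing that arms are *substitutes*: the optimal value is submodular in the beliefs. Our contributions are (i) exact optimality from arbitrary beliefs for identical forward arms, (ii) day-by-day optimality from stationary beliefs, and (iii) two constructions in which the policy fails.

## 2 Restless Multi-Armed Bandits

A restless multi-armed bandit has $N$ independent Markov decision processes, called arms. Each day the planner *pulls* $k$ arms and *rests* the others, where $1\le k<N$. The general problem is PSPACE-hard [13]. The *Whittle index* $W$ of a state is the least subsidy $m$ for resting at which resting is optimal for that arm alone [16]. It may be computed with a discount factor $\beta\in(0,1)$ or under average reward. The *Whittle index policy* pulls $k$ arms of largest index.

**Related work.** The closest results concern identical, positively correlated two-state channels whose transitions ignore the action. The myopic policy was proved optimal for $k=1$ by Ahmad et al. [2] and for every $k$ by Ahmad and Liu [1]. Liu and Zhao [9] identified it with the Whittle index policy.

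For action-dependent transitions, Iannello et al. [8] proved optimality when every pulled arm drops to the bottom of the list and $k$ divides $N$. They left the non-divisible case open. Blasco and Gündüz [4] treat related energy-harvesting models in which the policy is round robin. Our Theorem 1 contains the myopic optimality theorems of [1, 8] and settles that open case.

Our bound on the value of information plays the role of inequality (A) in [1, Lemma 3]. Submodularity of the value of a classical rested bandit in its set of arms is due to Weber [14].

Asymptotic guarantees are studied in [5, 15], and approximation guarantees for modified index policies in [7]. The papers [6, 7] show that Whittle's policy can perform badly in other models; Theorem 4 shows this within Collapsing Bandits. Recent work on adherence models and three-state Collapsing Bandits addresses indexability [11, 12].

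## 3 Collapsing Bandits

We use the model of [10]. Each arm has a hidden state, $0$ (bad) or $1$ (good), and the initial states are independent. A pull reveals the current state, after which the arm moves by the matrix $P^a$. A rested arm moves unobserved by $P^p$. All transition probabilities are positive, and

$$\lambda:=P^p_{1,1}-P^p_{0,1}>0,\qquad \mu:=P^a_{1,1}-P^a_{0,1}>0,\qquad \delta_s:=P^a_{s,1}-P^p_{s,1}>0 .$$

The reward $r_t$ is the number of good arms on day $t=0,1,\dots$.

**Definition 1 (Forward and reverse arms).** An arm is *forward* if $\delta_0\ge\delta_1$, and *reverse* otherwise. Its *responsive state* is $0$ if it is forward and $1$ if it is reverse. A pull that finds the responsive state is a *hit*, and any other pull is a *miss*.

Every arm that meets the forward threshold condition of [10, Theorem 2] is forward in this sense. If identical arms have $\delta_0=\delta_1$, then (2) below shows that all policies tie. We therefore assume $\delta_0\ne\delta_1$.

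**Belief-State MDP Representation.** We track the belief $x$ that an arm is in its responsive state. Resting moves it to

$$\tau x=p+\lambda x,$$

where $p$ is the passive probability of entering the responsive state. Write $q=1-p-\lambda$, and let $x^*=p/(1-\lambda)$ be the stationary belief. A pull moves the belief to $h$ with probability $x$ and to $\ell$ otherwise. Here $(h,\ell)=(P^a_{0,0},P^a_{1,0})$ for a forward arm and $(h,\ell)=(P^a_{1,1},P^a_{0,1})$ for a reverse arm, so $h-\ell=\mu$. Forward arms satisfy

$$\ell\le p\qquad\text{and}\qquad h-\ell\le\lambda. \tag{1}$$

Following [10], an arm has *non-increasing belief* (NIB) if its probability of being good never rises between pulls. This means $h\le x^*$ for a forward arm and $\ell\ge x^*$ for a reverse arm. All other arms have *split belief*: $\ell<x^*<h$.

**Counting hits.** A pull at belief $x$ raises tomorrow's probability of the good state by

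$$\delta(x)=\min(\delta_0,\delta_1)+|\delta_0-\delta_1|\,x .$$

An arm with state $s_t$ and action $a_t\in\{0,1\}$ therefore obeys $\mathbb E s_{t+1}=P^p_{0,1}+\lambda\,\mathbb E s_t+\mathbb E[a_t\delta(x_t)]$. Comparing with the always-passive policy, as is done for fully observed patients in [3], gives

$$\mathbb E s_T-\mathbb E s_T^{\rm passive}=\sum_{t<T}\lambda^{T-1-t}\,\mathbb E[a_t\,\delta(x_t)]. \tag{2}$$

For identical arms, maximizing $\sum_{t=1}^T\gamma_t\,\mathbb E r_t$ is thus equivalent to the *hit problem*

$$\text{maximize}\quad\sum_{t<T}w_t\,\mathbb E[\text{number of hits on day }t], \tag{3}$$

with $w_t=\sum_{j\ge0}\lambda^j\gamma_{t+1+j}$ and $\gamma_t=0$ for $t>T$.

A set of $k$ arms with the largest beliefs is called *greedy*, as is a policy that always pulls such a set. For identical arms this is the Myopic policy of [10].

**Lemma 1.** *The discounted Whittle index is strictly increasing in $x$. So is the average-reward index when $\ell\le x^*$, which holds for all forward arms. For identical arms, the corresponding Whittle index policies are therefore greedy.*

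## 4 Collapsing Bandits: Submodularity and Exact Optimality

Optimality below is over all history-dependent policies. Complete proofs are in the appendix.

**Theorem 1.** *Consider a Collapsing Bandit with identical forward arms. For every $N$, $k$ and $T$, all initial beliefs, and all weights $\gamma_1\ge\dots\ge\gamma_T\ge0$, the Whittle index policy maximizes $\sum_t\gamma_t\,\mathbb E r_t$.*

*More generally, every greedy policy solves the hit problem (3) whenever $\lambda\ge0$, condition (1) holds, and $w_0\ge w_1\ge\dots\ge0$. Here $h<\ell$ is allowed, and the budget may follow any fixed sequence in $\{1,\dots,N-1\}$.*

*Proof Sketch.* We prove three statements together by backward induction:

- *Exchange:* pulling the larger of two beliefs is at least as good as pulling the smaller.
- *Substitution:* the value function is submodular in each pair of beliefs.
- *Information:* a signal about one arm is worth at most $w_t$ times the probability that it lowers the belief.

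Convexity reduces the exchange statement to the case in which one arm is surely responsive. That arm would be pulled tomorrow in any case, so it remains to compare the two orders of pulling the two arms. Both orders give the same expected sum of beliefs, but the greedy order spreads them further apart. Submodularity makes this spread favorable. The information bound limits the only remaining advantage of the other order. Once greedy actions are optimal on day $t$, the other two statements follow for day $t$. ∎

The same policy works for every $T$, so it is also optimal for infinite-horizon discounted reward and for average reward. For these cohorts, the gap to a planner who sees all states is due entirely to missing information. No better scheduling algorithm can reduce it.

Setting $\ell=p$ and $h=p+\lambda$ gives the theorem of [1]. Setting $h\le\ell\le p$ gives that of [8], without its divisibility assumption.

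**Optimality on Every Day.** A program may care most about adherence at the end of treatment. One would expect this to call for more exploration early on. For a new cohort, it often does not.

**Theorem 2.** *Consider a Collapsing Bandit with identical arms, forward or reverse, all starting at the stationary belief. Suppose that the arms are NIB or that $k=1$. Then the Whittle index policy maximizes $\mathbb E r_t$ for all $t$ simultaneously.*

*Proof Sketch.* The reward of a single day corresponds to weights $w_t$ that grow by the factor $1/\lambda$. For forward NIB arms, convexity and submodularity give the exchange statement without the information bound, and this permits such growth. Reverse NIB arms need only a counting argument. For split belief, we give the planner extra observations that a greedy policy never uses, and prove a stronger exchange inequality in that model. ∎

From a stationary start, Theorems 1 and 2 cover all identical cohorts except reverse arms with split belief and $k\ge2$. We have not resolved that case.

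## 5 Domains Where the Policy Fails

### 5.1 Reverse Arms

**Theorem 3.** *There are identical reverse NIB arms, initial beliefs and a horizon $T$ for which, with $k=2$, the Whittle index policy does not maximize $\sum_{t\le T}\mathbb E r_t$.*

*Proof Sketch.* Let a good arm almost surely stay good while it is pulled. It then pays to hold a surely good arm in reserve for one day and let both calls search among the others, whose beliefs are decaying. ∎

Thus Theorem 1 does not extend to all reverse arms, and Theorem 2 does not extend to all initial beliefs.

### 5.2 Two Types of Arms

The *intervention benefit* of a policy is its long-run average reward minus that of the always-passive policy.

**Theorem 4.** *For every $\eta>0$ there are two indexable NIB arm types with the following property. For every $k$, with $k$ arms of each type started at stationarity, the average-reward Whittle index policy earns at most $\eta$ times the optimal intervention benefit.*

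*Proof Sketch.* One type is reverse and needs a long run of uninterrupted calls. The other is forward, and its index overtakes that of the first once every $M$ days. These interruptions earn little, and they undo the progress of the reverse arms. ∎

## 6 Conclusion

For identical forward arms, the Whittle index policy is an exact solution of the Collapsing Bandit problem. For new cohorts of identical NIB arms, it is optimal on each day separately. Neither result needs a large cohort or an attractor condition. For mixed cohorts, indexability alone guarantees no fixed fraction of the attainable benefit.

## Appendix A. Proof of Lemma 1

By (2), a pull at belief $x$ adds $\rho(x)=\beta\delta(x)/(1-\beta\lambda)=\rho_0+\rho_1x$ to the discounted reward, where $\rho_1>0$. A subsidy $m$ for resting is equivalent to a charge $m$ per pull.

**Discounted reward.** Up to a term independent of the policy, the value function solves

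$$V(x)=\max\{\beta V(\tau x),L(x)\},\qquad L(x)=\rho(x)-m+\beta[xV(h)+(1-x)V(\ell)].$$

Value iteration shows that $V$ is nondecreasing, so the affine function $L$ has slope $S>0$. Since $V(x)=\max\{0,\sup_n\beta^nL(\tau^nx)\}$, the function $V$ is $S$-Lipschitz. Hence the advantage $L(x)-\beta V(\tau x)$ is strictly increasing in $x$. It is also continuous in $m$.

Let $x<x'$. At $m=W(x')$ the advantage is nonpositive at $x'$, so it is negative at $x$. It stays negative for slightly smaller $m$, which gives $W(x)<W(x')$.

**Average reward.** Set $\beta=1$ and assume $\ell\le x^*$. The index is read from the continuous nondecreasing solutions of

$$g+H(x)=\max\{H(\tau x),\ \rho_0-m+Sx\},\qquad H(\ell)=0,\quad S=\rho_1+H(h).$$

Taking $x=x^*$ shows $g\ge0$. Unrolling the passive action leaves two families of solutions, and substitution verifies each.

- *If $g>0$,* put $\nu=g/S$ and $\psi_\nu(x)=\max_{n\ge0}[\tau^nx-(n+1)\nu]$. Then $H=S(\psi_\nu-\psi_\nu(\ell))$, where $S=\rho_1/(1-\psi_\nu(h)+\psi_\nu(\ell))$ and $m=\rho_0+S\psi_\nu(\ell)$. The threshold $z<x^*$ is given by $\tau z-z=\nu$.
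- *If $g=0$,* then $H(x)=S(x-z)^+$ for a threshold $z\ge x^*$, where $S=\rho_1/(1-(h-z)^+)$ and $m=\rho_0+Sz$.

In both families, pulling is optimal exactly when $x\ge z$, and resting exactly when $x\le z$.

In the first family, $1/g$ is continuous in $\nu$ and piecewise of the form $c_1/\nu+c_2$ with $c_1>0$. So $g$ strictly decreases in $z$. Since $g$ is the optimal gain at charge $m$, the charge strictly increases in $z$. In the second family this is immediate from the formula. The families join continuously at $z=x^*$, and $m$ ranges over $\mathbb R$. The arm is therefore indexable, with the continuous, strictly increasing index

$$W(x)=\rho_0+\rho_1\cdot\begin{cases}\dfrac{\psi_\nu(\ell)}{1-\psi_\nu(h)+\psi_\nu(\ell)},\quad \nu=\tau x-x,& x<x^*,\\[2ex] \dfrac{x}{1-(h-x)^+},& x\ge x^*.\end{cases} \tag{4}$$

When $\ell=p$ and $h=p+\lambda$, this has the form found in [9]. ∎

## Appendix B. Proof of Theorem 1

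Nonincreasing $\gamma_t$ give nonincreasing $w_t$, so it suffices to treat the hit problem. Throughout, $k$ is the budget of the day under discussion.

### B.1 Three statements

Let $V_t$ be the optimal value from day $t$ as a function of the beliefs, with $w_t=0$ and $V_t=0$ for $t\ge T$. Let $Q_t(\cdot,A)$ be the value of pulling the set $A$ and then continuing optimally.

By induction, $Q_t$ is affine in each pulled belief and convex in each rested belief. Hence $V_t$ is symmetric and convex in each belief separately. Until Section B.5 we assume $h\ge\ell$. The same induction then shows that $V_t$ is nondecreasing.

Single out two arms. Fix the beliefs of the other $N-2$, and any $k-1$ of them to be pulled. Let $G_t(x,y)$ be the value of also pulling a singled-out arm with belief $x$ while the other, with belief $y$, rests:

$$G_t(x,y)=\text{const}+w_tx+\mathbb E\big[xF(h,\tau y)+(1-x)F(\ell,\tau y)\big]. \tag{5}$$

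Here $F$ is $V_{t+1}$ as a function of the two singled-out beliefs. The expectation is over the next beliefs of the other arms, whose law does not depend on $x$ or $y$.

Each of the following statements is asserted for all choices of the fixed data.

**(X$_t$)** If $x\ge y$, then $G_t(x,y)\ge G_t(y,x)$.

**(S$_t$)** In any two beliefs, $V_t(u,v)+V_t(u',v')\le V_t(u',v)+V_t(u,v')$ whenever $u\le u'$ and $v\le v'$.

**(I$_t$)** Let $f$ be $V_t$ as a function of one belief. For $u\le v$ and $\theta\in[0,1]$,

$$\theta f(v)+(1-\theta)f(u)\le f(\theta v+(1-\theta)u)+(1-\theta)w_t .$$

By repeated swaps, (X$_t$) implies that every greedy set is optimal on day $t$. All three statements are trivial for $t\ge T$. We assume them after day $t$ and prove them for day $t$.

**Lemma 2 (Spreading).** *Let $F$ be symmetric, separately convex and submodular on $[0,1]^2$. If $0\le a\le\min(u,v)$ and $u+v-a\le1$, then $F(u,v)\le F(a,u+v-a)$.*

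*Proof.* Convexity and then submodularity give

$$F(u+v-a,a)-F(v,a)\ \ge\ F(u,a)-F(a,a)\ \ge\ F(u,v)-F(a,v).$$

Now use symmetry. ∎

### B.2 Exchange

We work with beliefs in $[0,\bar x]$. Here $\bar x=1$, but Appendix C reuses the argument with $\bar x=x^*$. Up to (7), we need only $\ell\le p$ and $\ell\le h\le\tau\bar x\le\bar x$.

Let $D(x,y)=G_t(x,y)-G_t(y,x)$. It is concave in $x$ and vanishes at $x=y$. So it suffices to show $D(\bar x,y)\ge0$.

Condition on the other arms' beliefs on day $t+1$. They all lie in $[\ell,\tau\bar x]$. Suppose the two singled-out arms have beliefs $u$ and $v$ on that day. Let $q_u(v)$ be the value of pulling the arm at $v$ together with the $k-1$ largest of the remaining $N-1$ beliefs. It is affine in $v$, and we extend it affinely to $[0,1]$.

We have $F(u,v)\ge q_u(v)$. For $u\in\{\ell,h\}$, equality holds at $v=\tau\bar x$ by (X$_{t+1}$). Every affine function $f$ satisfies

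$$xf(y)-yf(x)=(x-y)f(0),\qquad (1-x)f(y)-(1-y)f(x)=-(x-y)f(1). \tag{6}$$

Substituting in (5) and applying (6) to $q_h\circ\tau$ and $q_\ell\circ\tau$, we get

$$D(\bar x,y)\ge(\bar x-y)\,\mathbb E\big[w_t+q_h(p)-q_\ell(p+\lambda)\big].$$

Define $G_{t+1}$ by pulling the $k-1$ largest of the other $N-2$ beliefs. Since $\ell$ is a smallest belief, $q_\ell=G_{t+1}(\cdot,\ell)$. By (X$_{t+1}$), $q_h(p)\ge G_{t+1}(p,h)$. Let $\Phi$ be $V_{t+2}$ as a function of the two singled-out beliefs. Expanding $G_{t+1}$ by (5) yields

$$D(\bar x,y)\ge(\bar x-y)\big(w_t-\lambda w_{t+1}+\mathbb EK\big), \tag{7}$$

where

$$K=p\,\Phi(h,\tau h)+(1-p)\,\Phi(\ell,\tau h)-(1-q)\,\Phi(h,\tau\ell)-q\,\Phi(\ell,\tau\ell).$$

Apply convexity to the first two terms and (I$_{t+2}$) to the last two. With $\mu=h-\ell$,

$$K\ge\Phi(\ell+p\mu,\ \tau h)-\Phi(h-q\mu,\ \tau\ell)-q\,w_{t+2}.$$

The two pairs of arguments have equal sums, because

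$$(h-q\mu)-(\ell+p\mu)=\lambda\mu=\tau h-\tau\ell .$$

Moreover, (1) gives $\ell\le p$ and $q\le1-h$, so

$$\tau\ell-(\ell+p\mu)=p(1-h)-q\ell\ge0 .$$

Thus $\ell+p\mu$ is the smallest of the four arguments. Lemma 2 and (S$_{t+2}$) give $K\ge-qw_{t+2}$. Finally, $w_t\ge\lambda w_{t+1}+qw_{t+2}$ because $\lambda+q\le1$. This proves (X$_t$).

### B.3 Substitution

For fixed $A$, the arms move independently, and each next belief is stochastically nondecreasing in the current one. Coupling these moves monotonically and using (S$_{t+1}$) shows that $Q_t(\cdot,A)$ is submodular.

Fix the other beliefs and a rectangle $[u,u']\times[v,v']$. Cut both axes at all of the other beliefs and at $u,u',v,v'$. The submodular inequality adds over cells, so we may assume that the rectangle is a single cell.

Its two side intervals either coincide or have disjoint interiors, and neither has another arm's belief in its interior. The ordering of the $N$ beliefs is therefore constant along the open segment from $(u,v)$ to $(u',v')$. Hence one set $A$ is greedy at both endpoints. By (X$_t$),

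$$\begin{aligned}V_t(u,v)+V_t(u',v')&=Q_t(u,v,A)+Q_t(u',v',A)\\&\le Q_t(u',v,A)+Q_t(u,v',A)\le V_t(u',v)+V_t(u,v').\end{aligned}$$

This proves (S$_t$).

### B.4 Information

Let $f$ be as in (I$_t$). Let $y$ be the $k$-th largest of the other $N-1$ beliefs. Single out the arm at $y$ as well, and define $G_t$ by pulling the $k-1$ arms ranked above it.

Then $f\ge G_t(\cdot,y)$. By (X$_t$), we also have $f(1)=G_t(1,y)$ and $f(0)=G_t(y,0)$. Let $\sigma$ be the slope of $G_t(\cdot,y)$. Since $f$ is convex, all its chord slopes are at most $\sigma$. So $\varphi(u)=f(u)-\sigma u$ is nonincreasing, and

$$\begin{aligned}\theta f(v)+(1-\theta)f(u)-f(\theta v+(1-\theta)u)&\le(1-\theta)[\varphi(u)-\varphi(v)]\\&\le(1-\theta)[\varphi(0)-\varphi(1)].\end{aligned}$$

It remains to show $\varphi(0)-\varphi(1)\le w_t$. By (5),

$$\begin{aligned}\varphi(0)-\varphi(1)&=G_t(y,0)-G_t(0,y)\\&=w_ty+\mathbb E\big[yF(h,p)+(1-y)F(\ell,p)-F(\ell,\tau y)\big].\end{aligned}$$

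Lemma 2, (S$_{t+1}$), monotonicity and (1) give

$$F(h,p)\le F(\ell,p+\mu)\le F(\ell,p+\lambda).$$

Since $\tau y=y(p+\lambda)+(1-y)p$, statement (I$_{t+1}$) bounds the expectation by $(1-y)w_{t+1}$. The total is at most $w_t$. This proves (I$_t$) and completes the induction.

### B.5 The case $h<\ell$

By induction, all slopes of $V_t$ in a single belief lie in $[0,w_t]$. Indeed, a pulled belief has slope in $[w_t-(\ell-h)w_{t+1},\,w_t]$, and a rested belief has slope in $[0,\lambda w_{t+1}]$.

Concavity again reduces (X$_t$) to $D(1,y)\ge0$. By (5),

$$\begin{aligned}D(1,y)&=(1-y)w_t+\mathbb E[F(h,\tau y)-F(h,\tau1)]+(1-y)\,\mathbb E[F(h,\tau1)-F(\ell,\tau1)]\\&\ge(1-y)\big[w_t-(\lambda+\ell-h)w_{t+1}\big].\end{aligned}$$

This is nonnegative because $\lambda+\ell-h\le\lambda+p\le1$. ∎

## Appendix C. Proof of Theorem 2

Maximizing $\mathbb Er_T$ is the hit problem with $w_t=\lambda^{T-1-t}$ for $t<T$. These weights satisfy $w_t\ge\lambda w_{t+1}\ge0$ for all $t$. We show that greedy policies are optimal for each $T$.

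### C.1 Forward NIB arms

Since $h\le x^*$, all beliefs stay in $[0,x^*]$. On this domain we prove (X$_t$) and (S$_t$) by backward induction. Section B.3 applies unchanged, and (7) holds with $\bar x=x^*$. It suffices to show $K\ge0$.

Let $R$ equal $h$ with probability $x^*$ and $\ell$ otherwise. Comparing coefficients, using $p=(1-\lambda)x^*$, gives

$$K=\mathbb E_R\big[\Phi(\tau h,R)-\Phi(\tau\ell,R)\big]-\lambda\,\mathbb E_R\big[\Phi(h,\tau R)-\Phi(\ell,\tau R)\big].$$

We have $\tau\ell\ge\ell$, $\tau h\ge h$ and $\tau R\ge R$. Convexity and then submodularity give

$$\Phi(\tau h,R)-\Phi(\tau\ell,R)\ \ge\ \lambda[\Phi(h,R)-\Phi(\ell,R)]\ \ge\ \lambda[\Phi(h,\tau R)-\Phi(\ell,\tau R)].$$

Hence $K\ge0$.

### C.2 Reverse NIB arms

Here $x$ is the probability of the good state, and all beliefs stay at least $x^*$. Let $e_t=\mathbb Er_t-Nx^*$. The expected number of hits on day $t$ is at most $kx^*+e_t$, so

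$$e_{t+1}\le\lambda e_t+k\delta_0+(\delta_1-\delta_0)(kx^*+e_t).$$

Under a greedy policy, at most $k$ beliefs exceed $x^*$ on any day, and all of them are pulled. Equality therefore holds on every day. The right side increases with $e_t$, so the policy maximizes every $e_t$.

### C.3 Split belief with $k=1$

Put $d=h-x^*>0$ and work on $[0,h]$. Modify the passive move at beliefs $x>x^*$: the belief now jumps to $h$ with probability $\lambda(x-x^*)/d$, and to $x^*$ otherwise. Its mean is still $\tau x$.

The modified move is stochastically monotone. It also preserves convexity, since it sends $f$ to $\hat f\circ\tau$, where $\hat f$ replaces $f$ by its chord on $[x^*,h]$. So the modified value is separately convex, and Section B.3 still applies.

By Jensen's inequality, the modified optimal value is at least the original one. A greedy policy started at stationarity never rests a belief above $x^*$, so its value is the same in both models. It therefore suffices to prove (X$_t$) in the modified model.

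All arms other than the two singled out now rest. Let $F$, $G'$ and $\Phi$ denote $V_{t+1}$, $G_{t+1}$ and $V_{t+2}$, averaged over the passive moves of those arms. Write $\Delta_F(v)=F(h,v)-F(\ell,v)$, and define $\Delta_\Phi$ likewise. Both are nonincreasing, by (S$_{t+1}$) and (S$_{t+2}$). We add the following to the induction hypothesis:

$$G_t(h,x^*)-G_t(x^*,h)\ge(1-\lambda)\,d\,[\Delta_F(x^*)-\Delta_F(h)]. \tag{8}$$

This implies (X$_t$). Indeed, $D(h,\cdot)$ is convex, affine on $[x^*,h]$, zero at $h$, and nonnegative at $x^*$. So it is nonnegative everywhere, and concavity of $D$ in its first argument does the rest.

By direct expansion, the left side of (8) minus the right side equals

$$d\,w_t+(1-\lambda)\,d\,\Delta_F(h)+\lambda J, \tag{9}$$

where

$$J=hF(h,x^*)+(1-h)F(\ell,x^*)-x^*F(h,h)-(1-x^*)F(\ell,h).$$

The induction hypothesis gives $F(u,h)=G'(h,u)$ and

$$F(h,x^*)=G'(h,x^*)\ge G'(x^*,h)+(1-\lambda)\,d\,[\Delta_\Phi(x^*)-\Delta_\Phi(h)].$$

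Also $F(\ell,x^*)\ge G'(x^*,\ell)$. Extending $G'$ affinely in its first argument and using (6),

$$J/d\ge G'(0,h)-G'(1,\ell)+h(1-\lambda)[\Delta_\Phi(x^*)-\Delta_\Phi(h)].$$

Convexity gives $\Phi(u,\tau\ell)\le\lambda\Phi(u,\ell)+(1-\lambda)\Phi(u,x^*)$ for every $u$. Together with symmetry, this yields

$$G'(0,h)-G'(1,\ell)\ge-w_{t+1}-(1-\lambda)\Delta_\Phi(x^*),$$

$$\Delta_F(h)=G'(h,h)-G'(h,\ell)\ge\lambda\,[h\Delta_\Phi(h)+(1-h)\Delta_\Phi(\ell)].$$

Substituting these three bounds shows that (9) is at least

$$d\,\Big(w_t-\lambda w_{t+1}+\lambda(1-\lambda)(1-h)\,[\Delta_\Phi(\ell)-\Delta_\Phi(x^*)]\Big)\ge0 .$$

This proves (8) and completes the induction. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

For small $\epsilon>0$, take

$$P^p_{0,1}=\epsilon,\qquad P^p_{1,1}=0.9+\epsilon,\qquad P^a_{0,1}=10\epsilon,\qquad P^a_{1,1}=1-\epsilon .$$

These arms are reverse and NIB, with $\lambda=0.9$ and $\ell=x^*$. One special arm starts at belief $1$, and $2T$ ordinary arms start at $1/2$.

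The greedy policy begins with the special arm and one ordinary arm. It keeps an arm after a hit and replaces it by an unused ordinary arm after a miss. The alternative policy begins with two ordinary arms and follows the same rule, with one exception: if day $0$ produces a miss, one replacement on day $1$ is the special arm.

For fixed $T$, the values of these two rules in the hit problem are continuous in $\epsilon$, so we evaluate them at $\epsilon=0$. On day $0$ their expected numbers of misses are $1/2$ and $1$. Let $\Pi_t=\prod_{j=2}^t(1-0.9^j/2)$. On day $t\ge1$ the expected numbers of misses are

$$\text{greedy: }\ \tfrac12(0.55)\,\Pi_t=0.275\,\Pi_t,\qquad\text{alternative: }\ \big[\tfrac34(0.1)+\tfrac14(0.55)\big]\Pi_t=0.2125\,\Pi_t .$$

The weights in (3) lie in $[1,10]$, and $\Pi_t\ge\Pi_\infty>0$. So the alternative gains at least $0.0625\,\Pi_\infty(T-1)-5$. Choose $T$ to make this positive, and then choose $\epsilon$ small. ∎

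### D.2 Proof of Theorem 4

We use Appendix A with $\beta=1$. By (2), the intervention benefit is the long-run daily average of $\rho(x)$ summed over the pulled arms.

**Type I (forward).** For $p\in[1/8,2/11]$, let

$$P^p_{0,1}=p,\qquad P^p_{1,1}=P^a_{0,1}=1-p,\qquad P^a_{1,1}=1-p/2 .$$

Then $\ell=p/2<h=p<\tau\ell<x^*=1/2$. By (4),

$$W(x^*)=\rho(x^*)=\frac1{4p}-\frac38,$$

which equals $13/8$ at $p=1/8$ and $1$ at $p=2/11$.

For $M\ge2$, the open interval $\big(W(\tau^{M-2}h),\,W(\tau^{M-1}\ell)\big)$ is nonempty because $h<\tau\ell$. Its midpoint is continuous in $p$. It is below $1$ at $p=2/11$, and above $1$ at $p=1/8$ once $M$ is large. Fix a large $M$, and choose $p$ so that the midpoint equals $1$.

**Type II (reverse).** Let

$$P^p_{0,1}=\epsilon,\qquad P^p_{1,1}=\tfrac12+\epsilon,\qquad P^a_{0,1}=2\epsilon,\qquad P^a_{1,1}=1-\epsilon^2 .$$

Then $\ell=x^*=2\epsilon$, $\rho_0=2\epsilon$ and $\rho_1=1-4\epsilon-2\epsilon^2$. Beliefs stay in $[2\epsilon,h]$. On this interval (4) gives $W(x)=2\epsilon+\rho_1x/(\epsilon^2+x)$, which tends to $1$ uniformly as $\epsilon\to0$.

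Both types are NIB, and both are indexable by Appendix A.

**The two policies.** For small $\epsilon$, every type II index lies in the open interval above. The Whittle index policy therefore pulls all type I arms on days $0,M,2M,\dots$, and all type II arms on the remaining days, whatever it observes.

A type I pull has benefit less than $2$. For a type II arm, a pull raises the mean belief by at most $2\epsilon$, and a rest maps it from $y$ to $\epsilon+y/2$. Over one period it goes from $y$ to at most $y/2+2\epsilon M$, so it never exceeds $4\epsilon M$. The intervention benefit of the Whittle index policy is thus at most

$$k\,(2/M+6\epsilon M).$$

If type II arms are pulled every day, their mean belief tends to $2/(2+\epsilon)$, and the intervention benefit is $k(1-O(\epsilon))$. Taking $M$ large and then $\epsilon$ small makes the ratio at most $\eta$, independently of $k$. ∎
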